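# Nonparametric Identification of Demand with Contaminated Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prices in other markets are invalid instruments when demand shocks are correlated across markets. We show that this correlation can itself identify market-specific price counterfactuals in a nonparametric demand system with any number of products, using only prices and quantities from pairs of markets. We assume that demand is smooth and invertible, and that each market's prices are uninformative about the other market's demand shock given its own. If the joint distribution is complete, with distinct and square-summable canonical correlations, every nonlinear canonical variate is either a function of the demand shock or mean-independent of it. Counterfactuals are then identified for generic dependence between the two supply sides. They are also identified when cost shocks are independent of demand shocks, the variates are smooth, and demand and supply have the usual slopes on some open set. If this independence is also imposed on competing models, a Fisher information condition can replace the conditions on completeness and canonical correlations. Slope restrictions on a compact set then identify the demand curves if and only if demand and cost shocks have no Gaussian factors with equal cross-market correlation. With independent cost shocks and at least two products, identification fails when demand shocks are independent across markets, which makes the instruments valid.

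## 1. Introduction

The price of the same product in another city is among the most common instruments in demand estimation (Hausman, 1996; Nevo, 2001). It is available whenever several markets are observed, and it is relevant because markets share cost shocks. The standard objection is that markets also share demand shocks, such as national advertising or changes in fashion (Bresnahan, 1996). The concern is practical: Bakhitov (2026), for example, obtains a positive logit price coefficient with such instruments.

Even valid price instruments leave a second problem. Write the inverse demand system for $J$ products as

$$h(S,P)=\delta, \tag{1}$$

where $S$, $P$ and $\delta$ are $J$-vectors of quantities, prices and unobserved demand conditions. To identify $h$ nonparametrically, Berry and Haile (2014) use $J$ price instruments together with $J$ exogenous product characteristics. Borusyak, Chen, Hull and Lei (2026, henceforth BCHL) show that, for price counterfactuals, the characteristics need only be *proxies* for $\delta$. Their researcher must still observe a proxy $X$ that is excluded from $h$ and an instrument $Z$ that is valid given $X$, and must know which is which.

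This paper shows that the two problems can solve each other. If demand shocks are correlated across markets, a second market's shock $\delta'$ is a proxy for $\delta$. Once $\delta'$ is held fixed, that market's prices move for supply reasons and can serve as instruments. A second market therefore contains both ingredients that BCHL require. The obstacle is that $\delta'$ is unobserved, and recovering it appears to require the demand system we set out to identify.

We break this circle using the nonlinear canonical variates of the two markets: the successive functions of $(S,P)$ that are best predicted by the other market's outcomes. Our substantive assumption is that prices in each market are uninformative about the other market's demand shock, given their own market's shock. Under completeness and distinct canonical correlations, each variate is then either an exact function of $\delta$ or has mean zero given $\delta$ (Theorem 1). The variates are observed, so all that remains is to label them.

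We give two ways to settle the labels (Theorem 2). One uses heteroskedasticity of the non-demand variates in $\delta$. It applies for generic dependence between the two supply sides (Theorem 3). The other applies when cost shocks are in fact independent of demand shocks, and uses the slopes of demand and supply on an arbitrarily small open set. Neither requires a product characteristic, a known valid instrument, or knowledge of firm conduct.

We then find the exact boundary of identification when independence of cost and demand shocks is imposed on the model. Suppose two Fisher information matrices are nonsingular and the slope restrictions are imposed on a compact set. Then the only obstruction is a Gaussian component of demand and a Gaussian component of cost with exactly the same cross-market correlation (Theorem 4). Some contamination is also needed. With independent cost shocks and $J\ge2$, identification fails if demand shocks are independent across markets (Proposition 1).

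Our assumptions do not nest those of BCHL. We drop their observed proxy, index restriction and known instrument. In exchange we require that the latent proxy be unrelated to prices given $\delta$, and we add conditions that determine the labels.

The paper relates to two literatures. The first concerns identification of demand. The nonparametric results of Berry and Haile (2014, 2024) and BCHL rely on known valid price instruments, as does the control-function approach to average elasticities in Fuertes-Pina (2026). Leamer (1981), Feenstra (1994), Rigobon (2003) and MacKay and Miller (2025) replace instruments with restrictions on the covariance of demand and supply shocks, in parametric models. Nevo and Rosen (2012) obtain bounds from imperfect instruments in linear models. Tien (2022) repairs confounded instruments using a separately observed proxy.

The second concerns recovery of latent variables from dependent observations. Nonlinear independent component analysis recovers mutually independent scalar sources (Sprekeler et al., 2014; Hyvärinen and Morioka, 2017; Hälvä et al., 2021). Demand shocks to different products are rarely independent, and we do not assume that they are. Theorems 1, 2(a) and 3 do not assume a decomposition into independent blocks either.

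Several of our tools come from this second literature. Theorem 1 builds on the link between lumpability and eigenvectors (Barr and Thomas, 1977), and shares with Hu and Schennach (2008) the plan of diagonalizing an observed operator and then labeling. The product form of eigenfunctions used in Theorem 2(b) appears in Sprekeler et al. (2014). Levin (2008) proposed separating independent subsystems through a metric built from the data. Theorem 4 combines that idea with de Rham's (1952) approach to product manifolds, and is a nonlinear counterpart of uniqueness results for linear independent subspaces (Gutch and Theis, 2012).

Section 2 gives the main identification results. Section 3 studies when identification fails. Section 4 discusses implications for practice, and Section 5 concludes. Proofs not given in the text are in Appendix A.

## 2. Theory

### 2.1. Setup

Demand in the market of interest is $S=\sigma(\delta,P)$, with $S,P,\delta\in\mathbb R^J$. Write $Y=(S,P)$. We condition on all observed characteristics and suppress them, so they may be endogenous and may enter demand and costs in any way. Statements about $\sigma$-fields hold up to null sets.

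**Assumption 1 (Invertibility).** *$Y$ has a density that is positive on an open set $\mathcal Y\subset\mathbb R^{2J}$ and zero elsewhere. The demand shock is $\delta=h(Y)$, where $h:\mathcal Y\to\mathbb R^J$ is smooth, the map $(s,p)\mapsto(h(s,p),p)$ is a diffeomorphism onto its image, and the level sets of $h$ are connected.*

We call the level sets of $h$ *demand curves*. A price counterfactual moves a market along its own curve to a new price vector. As in BCHL, we consider counterfactuals within the support $\mathcal Y$.

A *candidate* is any map $\check h$ with the properties of $h$ in Assumption 1, and we write $\check\delta=\check h(Y)$. A candidate is *correct* if it has the same demand curves as $h$. A correct candidate gives the true value of every price counterfactual and every price elasticity in every market.

The researcher also observes a random vector $W$. In the leading case, $W=(S',P')$ is the outcome in a second market, which may have a different demand system.

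**Assumption 2 (Contaminated instruments).** *There is an unknown function $X=x(W)$ such that*

$$W\perp\!\!\!\perp\delta\mid X\qquad\text{and}\qquad P\perp\!\!\!\perp X\mid\delta. \tag{2}$$

The first condition is the exogeneity assumption of BCHL, except that the conditioning variable is unknown. The second says that the contaminating part of $W$ is related to prices only through demand. Valid instruments are the special case in which $X$ is constant.

With two markets and $X=\delta'$, condition (2) reads

$$P'\perp\!\!\!\perp\delta\mid\delta'\qquad\text{and}\qquad P\perp\!\!\!\perp\delta'\mid\delta. \tag{3}$$

If the markets are exchangeable, the two statements coincide. Condition (3) holds whenever $P=\pi(\delta,\eta)$ and $P'=\pi'(\delta',\eta)$ for supply shocks $\eta$ that are independent of $(\delta,\delta')$. Here $\eta$ may have any dimension, the pricing rules are unrestricted, and $\delta$ and $\delta'$ may be dependent in any way. The second market may also be the first one at another date.

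We call a candidate *admissible* if (2) holds with $\check\delta$ in place of $\delta$, for some function $\check X$ of $W$.

### 2.2. Identification strategy

As BCHL observe in their Lemma 2, it is enough to recover $\delta$ up to a transformation. We use the following version of this fact.

**Lemma 1.** *Let Assumption 1 hold and let $\check h$ be a candidate.*

*(a) A continuous function on $\mathcal Y$ that is almost surely a function of $\check\delta$ is constant on each demand curve of $\check h$.*

*(b) If either of $\delta$ and $\check\delta$ is almost surely a function of the other, then $\check h$ is correct.*

*(c) If countably many $C^1$ functions generate the same $\sigma$-field as $\check\delta$, then on a dense open set the common kernel of their differentials is $\ker d\check h$.*

Define $T:L^2(Y)\to L^2(W)$ by $T\phi=\mathbb E[\phi(Y)\mid W]$. Its adjoint is $T^*\psi=\mathbb E[\psi(W)\mid Y]$. The singular values of $T$ are the *canonical correlations* (Lancaster, 1958).

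**Assumption 3 (Completeness without ties).** *The joint law of $(Y,W)$ has a square-integrable density $r$ with respect to the product of its marginals. The operator $T$ is injective and its singular values are distinct.*

Injectivity is the usual completeness condition, in its $L^2$ form. The assumption concerns only the distribution of observables. It yields canonical correlations $1=\rho_0>\rho_1>\dots>0$, an orthonormal basis $\phi_0=1,\phi_1,\dots$ of $L^2(Y)$, and orthonormal functions $\psi_k$ of $W$, with

$$T\phi_k=\rho_k\psi_k,\qquad T^*\psi_k=\rho_k\phi_k.$$

The *canonical variates* $\phi_k$ are identified up to sign. For a set of indices $I$, write $\phi_I=(\phi_k)_{k\in I}$, and similarly $\psi_I$.

**Theorem 1.** *Under Assumptions 1 and 3, a candidate $\check h$ is admissible if and only if there is a set $I$ such that*

*(i) $\check\delta$ and $\phi_I$ generate the same $\sigma$-field, and*

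*(ii) $\mathbb E[\phi_l\mid\phi_I]=0$ and $\mathbb E[\psi_l\mid\psi_I]=0$ for every $l\notin I$.*

*In that case $\phi_I$ is an orthonormal basis of $L^2(\check\delta)$.*

*Proof.* Since $Y$ and $(\check\delta,P)$ determine each other, the two conditions in (2) are equivalent to

$$T\,L^2(\check\delta)\subset L^2(\check X),\qquad T^*L^2(\check X)\subset L^2(\check\delta). \tag{4}$$

Suppose (4) holds. Then $L^2(\check\delta)$ is invariant under the self-adjoint operator $T^*T$, so the projection $\mathbb E[\,\cdot\mid\check\delta]$ commutes with $T^*T$. The eigenspaces of $T^*T$ are one-dimensional, so this projection sends each $\phi_k$ to itself or to zero. Let $I$ collect the indices of the first kind. Then $\phi_I$ is a basis of $L^2(\check\delta)$, which gives (i) and the first half of (ii).

For $k\in I$, the function $\psi_k=T\phi_k/\rho_k$ lies in $L^2(\check X)$. For $l\notin I$ and $\chi\in L^2(\check X)$, we have $\langle\psi_l,\chi\rangle=\langle\phi_l,T^*\chi\rangle/\rho_l=0$. These two facts give the second half of (ii).

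Conversely, suppose (i) and (ii) hold, and set $\check X=\psi_I$. Then $\phi_I$ is a basis of $L^2(\check\delta)$, and $T$ maps its elements into $L^2(\check X)$. For $\chi\in L^2(\check X)$, only terms with $k\in I$ survive in $T^*\chi=\sum_k\rho_k\langle\chi,\psi_k\rangle\phi_k$. So (4) holds. ∎

Let $I^*$ be the set that corresponds to the true $h$. We call the $\phi_k$ with $k\in I^*$ *demand variates*. Theorem 1 implies that an admissible candidate cannot be slightly wrong.

**Corollary 1.** *Under Assumptions 1–3, if an admissible candidate is not correct, then some function of $\delta$ with unit variance has mean zero given $\check\delta$.*

Indeed, Lemma 1(b) shows that the candidate's set $I$ must omit a demand variate.

It helps to see where faithfulness, the condition introduced by BCHL, has gone. Suppose $T\phi$ is a function of $X$, and let $\phi^\perp=\phi-\mathbb E[\phi\mid\delta]$. By (4), $T\phi^\perp$ both belongs to $L^2(X)$ and is orthogonal to it. Completeness gives $\phi^\perp=0$. So faithfulness holds here for square-integrable functions, much as in Proposition 4 of BCHL. The new difficulty is that $X$ is unknown.

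### 2.3. An instructive case: one product with normal shocks

Let $J=1$, and suppose that in each market

$$S=\delta-\beta P,\qquad P=\omega+\gamma S,\qquad \beta,\gamma>0.$$

Let $(\delta,\delta')$ and $(\omega,\omega')$ be independent standard bivariate normal pairs, with correlations $\rho_\delta$ and $\rho_\omega$ in $(0,1)$. The instrument $P'$ is invalid because it responds to $\delta'$.

If $\rho_\delta\neq\rho_\omega$, the two *linear* canonical variates of $(S,P)$ are $\delta$ and $\omega$. The one whose level sets slope down is demand. This much is a familiar argument from linear source separation (Molgedey and Schuster, 1994).

A researcher who does not know that the model is linear must consider all the variates. By Mehler's formula they are the products $H_i(\delta)H_m(\omega)$ of normalized Hermite polynomials, with canonical correlations $\rho_\delta^i\rho_\omega^m$. These are distinct when $\log\rho_\delta/\log\rho_\omega$ is irrational.

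Theorem 1 might seem to leave many ways of choosing among these variates. But functions of a demand shock remain functions of it after nonlinear transformations. If $H_i(\delta)H_m(\omega)$ is a function of $\check\delta$, then so is its absolute value, and so is every variate that is correlated with that absolute value. One label therefore forces others. Both of our identification arguments rest on this observation.

### 2.4. Identification with many products

We first describe the case of independent cost shocks in general terms.

**Assumption 4 (Independent cost shocks).** *There is a smooth map $c$ such that $(h,c)$ is a diffeomorphism from $\mathcal Y$ onto a product $\mathcal D\times\Omega$ of connected open subsets of $\mathbb R^J$. The vector $W$ generates the same $\sigma$-field as some pair $(X,Z)$. With $\omega=c(Y)$, the pair $(\delta,X)$ is independent of $(\omega,Z)$.*

This implies Assumption 2. In the leading case, $\omega$ is the vector of marginal costs, $c$ is the unknown map from outcomes to costs implied by conduct, and $(X,Z)=(\delta',\omega')$. Marginal costs may also depend on $\delta$ or on quantities, with $\omega$ as the residual.

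We say that a candidate *slopes down* at $y$ if $v_s\cdot v_p<0$ for every nonzero $(v_s,v_p)\in\ker d\check h(y)$. For the true model, this says that $D_p\sigma$ is negative definite. We say that *supply slopes up* at $y$ if $v_s\cdot v_p\geq0$ for every $(v_s,v_p)\in\ker dc(y)$.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) Suppose that*

$$\mathbb E\big[\,|\phi_k|\,\phi_i\,\big]\neq0\qquad\text{for all }k\notin I^*\text{ and }i\in I^*. \tag{5}$$

*Then every admissible candidate is correct.*

*(b) Suppose instead that Assumption 4 holds and the variates $\phi_k$ are $C^1$. Suppose demand slopes down and supply slopes up on a nonempty open set $O\subset\mathcal Y$. Then every admissible candidate that slopes down on $O$ is correct.*

*Proof of (a).* Let $I$ be the candidate's set. If $I\subset I^*$, Lemma 1(b) applies. Otherwise take $k\in I\setminus I^*$. Then $|\phi_k|$ is a function of $\check\delta$, so it is orthogonal to every $\phi_i$ with $i\notin I$. By (5), $I^*\subset I$, and Lemma 1(b) applies again. ∎

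In part (b), independence is a property of the true model only. Competing models need only satisfy Assumption 2 and slope down on $O$. The proof shows that the demand curves of an incorrect candidate must, somewhere in $O$, be tangent to a movement along the true supply relation. Such a movement has the wrong slope.

Condition (5) says that the non-demand variates, which have mean zero given $\delta$, are heteroskedastic in $\delta$. Such heteroskedasticity can arise when exposure to common cost shocks varies with demand conditions. The next result shows that (5) is typical.

Fix two markets that satisfy Assumption 1, the marginal laws of $Y$ and $W=(S',P')$, and a compatible joint law of $(\delta,\delta')$. Let $\mathcal P$ be the set of all joint laws of $(Y,W)$ that agree with these, satisfy (3), and have a square-integrable density ratio $r$. Members of $\mathcal P$ differ only in how the two price vectors are coupled given the demand shocks. The $L^2$ distance between density ratios makes $\mathcal P$ a complete metric space.

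**Theorem 3.** *Suppose the pair $(\delta,\delta')$ satisfies Assumption 3, with a positive and continuous density ratio. Then Assumption 3 and condition (5) hold on a countable intersection of dense open subsets of $\mathcal P$. At every law in this dense set, every admissible candidate is correct.*

The hypothesis holds, for example, for almost every jointly normal law of demand shocks in two markets with $J$ products each. Theorem 3 uses no slope restrictions.

## 3. When does identification fail?

### 3.1. When are valid instruments not enough?

Completeness fails if $W$ is a valid instrument, since every function of $\delta$ then has a constant mean given $W$. The failure is not an artifact of our method.

**Proposition 1.** *Let $J\geq2$, and let Assumptions 1 and 4 hold with $\delta$ independent of $X$. Suppose $\delta$ has a smooth positive density and demand slopes down everywhere. Then some incorrect candidate also satisfies Assumption 4, with the same $(\omega,X,Z)$, and slopes down everywhere.*

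The proof adapts the rotation example of Benkard and Berry (2006), which BCHL use to explain the need for a proxy. In the two-market model, demand shocks that are independent across markets leave no proxy.

### 3.2. When do ties matter?

In Section 2.3, equal correlations $\rho_\delta=\rho_\omega$ destroy identification. Rotating $(\delta,\omega)$ and $(\delta',\omega')$ by the same small angle gives another linear model with independent shocks and the usual slopes. We now show that, when independence is imposed on all models, this example is the only source of failure. Completeness and the absence of ties are replaced by a pointwise rank condition.

**Assumption 5 (Information).** *$(Y,W)$ has a smooth positive density $f$ on $\mathcal Y\times\mathcal W$, where $\mathcal W$ is a connected open subset of a Euclidean space. Both marginal densities are finite everywhere. The matrices*

$$g_Y(y)=\operatorname{Var}\big[\nabla_y\log f(y,W)\mid Y=y\big],\qquad g_W(w)=\operatorname{Var}\big[\nabla_w\log f(Y,w)\mid W=w\big]$$

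*are finite, smooth and positive definite.*

A *splitting* is a pair of diffeomorphisms $y\mapsto(\delta,\omega)$ and $w\mapsto(X,Z)$, from $\mathcal Y$ and $\mathcal W$ onto products of connected manifolds, such that $\dim\delta=J$ and $(\delta,X)$ is independent of $(\omega,Z)$. Its demand curves are the level sets of its first component.

A splitting has a *matched Gaussian factor* if each of its four manifolds is diffeomorphic to $\mathbb R$ times another manifold, possibly a point, so that

$$\delta=(u,\delta_0),\qquad X=(u',X_0),\qquad\omega=(v,\omega_0),\qquad Z=(v',Z_0),$$

where $(u,u')$ and $(v,v')$ are standard bivariate normal with the same correlation, and are independent of each other and of the remaining coordinates.

**Theorem 4.** *Let Assumptions 1, 4 and 5 hold, with the true $(\delta,\omega,X,Z)$ forming a splitting. Let $\mathcal K\subset\mathcal Y$ be compact. Suppose demand slopes down on $\mathcal K$, and supply slopes up at some point of $\mathcal K$. The following are equivalent:*

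*(i) every splitting whose demand curves slope down on $\mathcal K$ has the true demand curves on all of $\mathcal Y$;*

*(ii) the true splitting has no matched Gaussian factor.*

The proof treats $g_Y$ and $g_W$ as a Riemannian metric. This metric is identified, and every splitting makes it a product. If the projections defined by two splittings commute, the slopes at a single point force their demand curves to agree. If they do not commute, the log density must be exactly quadratic along the range of the commutator. This produces the Gaussian factor.

Under (ii), imposing global invertibility or downward slope on all of $\mathcal Y$ only shrinks the set of competitors, so identification persists. When (ii) fails, the competitors we construct converge smoothly to the true model on compact sets. They need not be invertible or slope down globally. Restrictions on the tails could therefore exclude them in particular models, though not in the linear one.

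### 3.3. An example: logit demand with Bertrand pricing

The following example collects the results. The researcher knows none of its functional forms.

**Corollary 2.** *Let two markets each have logit demand for $J$ products, sold by single-product Bertrand–Nash firms with constant marginal costs $C$ and $C'$. Let $(\delta,\delta')$ and $(\log C,\log C')$ be independent nondegenerate normal vectors. Denote their linear canonical correlations by $\lambda_1,\dots,\lambda_J$ and $\tau_1,\dots,\tau_J$.*

*(a) If these $2J$ numbers are positive and their logarithms are linearly independent over $\mathbb Q$, Theorem 2(b) applies. This holds for almost all covariance matrices.*

*(b) If they are positive, Theorem 4 applies. A matched Gaussian factor exists exactly when $\lambda_j=\tau_l$ for some $j$ and $l$.*

*(c) If $J\geq2$ and all $\lambda_j$ are zero, price counterfactuals are not identified.*

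## 4. Practical Implications

First, the results change what a user of other-market prices has to defend. Shared demand shocks are allowed, and the relevant threats are violations of (3). One is a chain that sets a single price in response to demand in several markets. Another is an unobserved national change in quality that raises both costs and demand.

Second, other markets' quantities matter as well as their prices. The proxy $\delta'$ is a function of both, so an instrument built from prices alone discards what is needed to separate the two sources of comovement.

Third, the argument is constructive. Suppose the variates are $C^1$. By Lemma 1(c), at each outcome in a dense open set there are $J$ demand variates with independent gradients. Stacking them as $\Phi$ gives that market's matrix of price effects:

$$D_p\sigma=-(D_s\Phi)^{-1}D_p\Phi.$$

This formula involves finitely many eigenfunctions of $T^*T$, of the kind computed by Breiman and Friedman (1985), and does not invert $T$. Small or nearly tied canonical correlations should be read as a warning of weak identification.

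Finally, a valid cost shock remains useful even if it is binary and too coarse to identify demand alone. A variate whose distribution responds to that shock cannot be a demand variate.

## 5. Conclusion

Correlated demand shocks invalidate other-market prices as instruments, but they also provide a proxy for unobserved demand. Under a two-sided conditional independence restriction, completeness, and the absence of ties, the canonical variates of two markets separate functions of the demand shock from everything else. Heteroskedasticity, or independent cost shocks with the usual slopes, then identifies price counterfactuals. We have not developed estimation or inference, and in particular we have not studied how to select the labels in finite samples.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Use $(\check d,p)=(\check h(s,p),p)$ as coordinates on $\mathcal Y$.

(a) On a coordinate box, the function equals a function of $\check d$ almost everywhere. By Fubini's theorem and continuity, it does not depend on $p$ there. It is therefore locally constant on each demand curve, and the curves are connected.

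(b) By (a), one of $h$ and $\check h$ is constant on the curves of the other. So one of $\ker dh$ and $\ker d\check h$ contains the other at every point. Both have dimension $J$, so they are equal. Each map is then constant on the connected curves of the other.

(c) By (a), the functions depend only on $\check d$. Their differentials thus span at most $J$ dimensions. The set where they span $J$ dimensions is open, and on it their common kernel is $\ker d\check h$.

Suppose this set misses some box, and let $m<J$ be the largest dimension attained on the box. Near a point attaining it, choose $m$ of the functions with independent differentials, and complete them to $C^1$ coordinates for $\check d$. On a smaller box in these coordinates, all the functions depend only on the first $m$ coordinates. They cannot then determine $\check d$ almost everywhere, a contradiction. ∎

### A.2. Proof of Theorem 2(b)

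Use $(\delta,\omega)$ as coordinates. By Assumption 4, $T=T_1\otimes T_2$, where $T_1a=\mathbb E[a(\delta)\mid X]$ and $T_2b=\mathbb E[b(\omega)\mid Z]$. Both factors are restrictions of $T$, so they are compact and injective.

Let $(a_i)$ and $(b_m)$ be orthonormal eigenbases of $T_1^*T_1$ and $T_2^*T_2$, with $a_0=b_0=1$. The products $a_ib_m$ form an eigenbasis of $T^*T$. Since there are no ties, they are the canonical variates up to sign. In particular, each $a_i$ and $b_m$ is $C^1$.

Let $\check h$ be admissible and slope down on $O$. Regard its set $I$ from Theorem 1 as a set of pairs $(i,m)$.

**Step 1: the factors are constant on the candidate's curves.** The projections $\mathbb E[\,\cdot\mid\delta]$ and $\mathbb E[\,\cdot\mid\omega]$ are diagonal in the basis of variates. Hence they map $L^2(\check\delta)$ into itself. For $(i,m)\in I$ we have $|a_ib_m|\in L^2(\check\delta)$, and

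$$\mathbb E\big[|a_ib_m|\mid\delta\big]=|a_i|\,\mathbb E|b_m|,\qquad \mathbb E\big[|a_ib_m|\mid\omega\big]=|b_m|\,\mathbb E|a_i|.$$

So $|a_i|$ and $|b_m|$ are functions of $\check\delta$. By Lemma 1(a), they are constant on each curve of $\check h$. The curves are connected, so the continuous functions $a_i$ and $b_m$ are constant on them too.

**Step 2: the slopes.** By Lemma 1(c), there is a point $y=(d,\bar\omega)\in O$ at which $\ker d\check h$ is the common kernel of the differentials $d(a_ib_m)$, $(i,m)\in I$.

Suppose $e\in\mathbb R^J$ is annihilated by $da_i(d)$ for all $(i,m)\in I$. Then the tangent vector $(e,0)$ at $y$ lies in $\ker d\check h$. It also lies in $\ker dc$. The two slope conditions force $e=0$. Hence these differentials $da_i(d)$ span $J$ dimensions.

**Step 3: conclusion.** Consider any point of the true curve $\{d\}\times\Omega$. By Step 1, a vector in $\ker d\check h$ at that point is annihilated by all these $da_i$. By Step 2, its $\delta$-component is zero. Comparing dimensions gives $\ker d\check h=\ker dh$ along the curve, so $\check h$ is constant on $\{d\}\times\Omega$.

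By Step 1, $b_m$ is then constant on $\Omega$ whenever $(i,m)\in I$. So $m=0$ for all such pairs, and $\check\delta$ is a function of $\delta$. Lemma 1(b) completes the proof. ∎

### A.3. Proof of Theorem 3

**Step 1: parametrization.** By the conditional quantile transform, identify $Y$ almost surely with $(\delta,U)$, where $U$ is uniform on a unit cube and independent of $\delta$. Identify $W$ with $(\delta',U')$ in the same way. Let $r_0$ be the density ratio of $(\delta,\delta')$.

A density ratio belongs to $\mathcal P$ exactly when $r=r_0+\kappa\geq0$, where $\kappa\in L^2$ integrates to zero over $U$ and also over $U'$. So $\mathcal P$ is a nonempty closed subset of $L^2$.

Write $T=T_0+T_\kappa$ accordingly, and let $\mathcal H$ be the orthogonal complement of $L^2(\delta)$ in $L^2(Y)$. The operator $T_0$ vanishes on $\mathcal H$ and has range in $L^2(\delta')$. The operator $T_\kappa$ vanishes on $L^2(\delta)$ and has range orthogonal to $L^2(\delta')$. The singular system of $T$ is therefore the union of those of $T_0$ and $T_\kappa$. Let $a_0,a_1,\dots$ be the variates of $T_0$, which form a basis of $L^2(\delta)$.

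**Step 2: open sets.** Fix a dense sequence $(e_l)$ in $\mathcal H$. Let $\mathcal O_n$ be the set of laws in $\mathcal P$ for which:

1. the $n$ largest singular values of $T_\kappa$ are positive and simple, and none is a singular value of $T_0$;
2. each associated variate $\phi$ satisfies $\mathbb E[|\phi|a_i]\neq0$ for all $i\leq n$;
3. each of $e_1,\dots,e_n$ is at distance less than $1/n$ from the range of $T_\kappa^*$.

Singular values are continuous in $\kappa$. Simple singular functions are continuous in $L^2$ up to sign. The singular values of $T_0$ accumulate only at zero. Property 3 involves finitely many strict inequalities $\|e_l-T_\kappa^*\chi_l\|<1/n$. Thus $\mathcal O_n$ is open.

On $\bigcap_n\mathcal O_n$, property 3 makes $T_\kappa$ injective on $\mathcal H$. Properties 1 and 2 then give Assumption 3 and (5). It remains to prove that each $\mathcal O_n$ is dense.

**Step 3: approximation by step functions.** Start from any $r_0+\kappa\in\mathcal P$. Multiply $\kappa$ by $(1-\varepsilon)\mathbf 1\{\delta\in D,\delta'\in D'\}$, where $D$ and $D'$ are large compact subsets of the ranges of $\delta$ and $\delta'$. Then average over the cells of a fine dyadic product partition of $D$, $D'$ and the two cubes. The resulting $\bar\kappa$ can be made arbitrarily close to $\kappa$.

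Let $V\subset\mathcal H$ be the finite-dimensional space of step functions of $(\delta,U)$ on this partition that vanish for $\delta\notin D$ and integrate to zero over $U$. Define $V'$ likewise. Then $\bar\kappa\in V\otimes V'$.

On $D\times D'$ we have $\bar\kappa\geq-(1-\varepsilon)\bar r_0$, where $\bar r_0$ is the cell average of $r_0$. Since $r_0$ is positive and uniformly continuous there, $r_0+\bar\kappa$ is bounded away from zero on $D\times D'$ for fine partitions. So a whole neighborhood of $\bar\kappa$ in $V\otimes V'$ gives laws in $\mathcal P$.

By enlarging $D$ and refining the partition, we can also ensure three things:

- $\dim V'\geq\dim V\geq n$;
- each of $e_1,\dots,e_n$ is at distance less than $1/n$ from $V$;
- each $a_i$ with $i\le n$ has a nonzero integral over some cell of $D$.

**Step 4: a finite-dimensional perturbation.** For $u\in V$, let $u_B$ be its restriction to a cell $B$ of $D$, viewed as a function of $U$. Then

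$$\mathbb E[|u|a_i]=\sum_B\mathbb E[a_i\mathbf 1_B]\,\|u_B\|_{L^1}.$$

This is strictly monotone in the scale of any nonzero $u_B$ that has a nonzero coefficient. Its zero set is therefore a cone of Lebesgue measure zero in $V$.

Now draw a standard Gaussian matrix in $V\otimes V'$. Almost surely it has rank $\dim V$, and its singular values are distinct and avoid any given countable set. Each singular vector in $V$ is uniform on the sphere up to sign, so it avoids the cones above. Properties 1–3 thus hold for Lebesgue-almost every element of $V\otimes V'$, including elements arbitrarily close to $\bar\kappa$.

Hence $\mathcal O_n$ is dense. Baire's theorem and Theorem 2(a) complete the proof. ∎

### A.4. Proof of Proposition 1

Let $f_\delta$ be the density of $\delta$. Take nonzero smooth functions $b$ on $\mathcal D$ and $\chi$ on $\Omega$, both with compact support. The vector field

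$$F=f_\delta^{-1}(\partial_2b,-\partial_1b,0,\dots,0)$$

satisfies $\operatorname{div}(f_\delta F)=0$. Its flow $\Gamma_t$ therefore preserves the law of $\delta$. Define

$$\check\delta=\Gamma_{\varepsilon\chi(\omega)}(\delta).$$

Here $\delta$ is independent of $(X,\omega,Z)$, so $(\check\delta,X,\omega,Z)$ has the same law as $(\delta,X,\omega,Z)$. The map $(\delta,\omega)\mapsto(\check\delta,\omega)$ is a diffeomorphism of $\mathcal D\times\Omega$. Hence Assumption 4 holds for $\check\delta$, and its level sets are connected.

The map $\check h$ equals $h$ outside a fixed compact set, and converges to $h$ in $C^1$ as $\varepsilon\to0$. For small $\varepsilon$ it therefore slopes down everywhere. The map $(d,p)\mapsto(\check d,p)$, extended by the identity to $\mathbb R^{2J}$, has derivative within $1/2$ of the identity for small $\varepsilon$. It is thus a diffeomorphism, and $\check h$ is a candidate.

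Finally, $\partial_\omega\check\delta=\varepsilon F(\check\delta)\nabla\chi(\omega)^\top$ is not identically zero. So $\check h$ is not correct. ∎

### A.5. Proof of Theorem 4

**(i) implies (ii).** Suppose there is a matched Gaussian factor. Rotate $(u,v)$ and $(u',v')$ by the same angle $t$, leaving the other coordinates unchanged. This preserves the joint law, so it defines another splitting. For small $t>0$ its demand curves differ from the true ones. By compactness, they still slope down on $\mathcal K$. So (i) fails.

**(ii) implies (i).** Fix a second splitting whose demand curves slope down on $\mathcal K$, and mark its objects with checks.

**Step 1: every splitting is a Riemannian product.** A change of coordinates on $\mathcal Y$ or $\mathcal W$ adds a function of $y$ alone or of $w$ alone to $\log f$. So $g_Y$ and $g_W$ are well-defined Riemannian metrics. Give $\mathcal M=\mathcal Y\times\mathcal W$ the metric $g_Y\oplus g_W$, with Levi-Civita connection $\nabla$.

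In the coordinates of a splitting, the density is $f_1(\delta,x)f_2(\omega,z)$. Given $Y=y$, the variables $X$ and $Z$ are independent, with laws that depend only on $\delta$ and only on $\omega$, respectively. Hence $g_Y$ is block diagonal, with one block depending only on $\delta$ and the other only on $\omega$. The same argument applies to $g_W$. Thus $\mathcal M$ is the Riemannian product of the four factors.

Let $\Pi$ be the orthogonal projection onto the $(\delta,X)$ directions, and $\check\Pi$ its counterpart for the second splitting. Let $\Theta$ be the projection onto the $\mathcal Y$ directions. All three are parallel, and $\Theta$ commutes with the other two.

Let $L$ be the log density of $(Y,W)$ with respect to Riemannian volume, and let $Q=\nabla^2L$. We have $L=L_1(\delta,x)+L_2(\omega,z)$, so $Q$ and $\nabla Q$ have no components that mix the two blocks. Equivalently, $\Pi$ can be moved from any argument of these tensors to any other. The same holds for $\check\Pi$.

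**Step 2: the commutator.** Let $A=\Pi\check\Pi-\check\Pi\Pi$, and let $N$ be its range. The map $A$ is parallel and skew-symmetric, and it commutes with $\Theta$. So $N=N_Y\oplus N_W$ for parallel subbundles of $T\mathcal Y$ and $T\mathcal W$, and $A$ is invertible on $N$. Direct calculation gives

$$A\Pi=(1-\Pi)A,\qquad A\check\Pi=(1-\check\Pi)A. \tag{A.1}$$

Thus both projections preserve $N$. They have no common eigenvector in $N$, because such a vector would lie in $\ker A$.

Viewed as an endomorphism, $Q$ commutes with both projections. It therefore commutes with $A$ and preserves $N$. Moving projections between arguments also gives

$$\nabla Q(\Pi\check\Pi e_1,e_2,e_3)=\nabla Q(e_1,\Pi e_2,\check\Pi e_3)=\nabla Q(\check\Pi\Pi e_1,e_2,e_3).$$

The same calculation works in each argument. Hence

$$\nabla Q\text{ vanishes whenever one of its arguments lies in }N. \tag{A.2}$$

Steps 3–5 show that $N\neq0$ would produce a matched Gaussian factor.

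**Step 3: $N$ is spanned by parallel gradient fields.** Fix $w_0\in\mathcal W$ and a vector $e\in N_W$ at $w_0$. Define $\ell_e(y)=dL_{(y,w_0)}(0,e)$. The gradient of $\ell_e$ is $\Theta Qe$, which lies in $N_Y$. Its Hessian vanishes by (A.2), so this gradient is parallel.

The function $\ell_e(y)$ differs by a constant from the derivative of $\log f(y,\cdot)$ at $w_0$ in the direction $e$. Therefore

$$\operatorname{Var}[\ell_e(Y)\mid W=w_0]=g_W(e,e).$$

So the gradient is nonzero when $e\neq0$, and $\dim N_Y\geq\dim N_W$. Exchanging the roles of $Y$ and $W$ gives equality. It follows that $N_Y$ has a global parallel frame, and that every parallel section of $N_Y$ is the gradient of a function on $\mathcal Y$. The same holds for $N_W$.

**Step 4: these fields have complete flows.** Fix $y$, and let $\mathcal E\subset T_y\mathcal Y$ be the domain of the exponential map. A geodesic in a product is a pair of geodesics. So $e\in\mathcal E$ if and only if both $\Pi e$ and $(1-\Pi)e$ lie in $\mathcal E$, and likewise for $\check\Pi$. Thus $e\in\mathcal E$ whenever $\mathcal E$ contains the four vectors

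$$\Pi\check\Pi e,\qquad(1-\Pi)\check\Pi e,\qquad\Pi(1-\check\Pi)e,\qquad(1-\Pi)(1-\check\Pi)e.$$

In finite dimensions, a product of two orthogonal projections has norm one only if their ranges share a nonzero vector. By Step 2, the four products therefore have norm at most some $\theta\in(0,1)$ on $N_Y$. If $\mathcal E$ contains the ball of radius $t$ in $N_Y$, it then contains the ball of radius $t/\theta$. It contains some ball, so it contains all of $N_Y$.

Integral curves of parallel fields are geodesics. Hence the parallel sections of $N_Y$ have complete flows. The same holds for $N_W$.

**Step 5: the Gaussian factor.** Suppose $N\neq0$. On $N$, let $B=A(-A^2)^{-1/2}$. This is a parallel isometry that commutes with $Q$ and $\Theta$. By (A.1), it maps $\Pi N$ onto $(1-\Pi)N$. Choose parallel orthonormal frames of $\Pi N_Y$ and $\Pi N_W$. Use their images under $B$ as frames of $(1-\Pi)N_Y$ and $(1-\Pi)N_W$. All four frames have the same size $n\geq1$.

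By Step 3, these frames are the gradients of $\mathbb R^n$-valued functions $u(\delta)$, $u'(X)$, $v(\omega)$ and $v'(Z)$. The flows of the first frame are complete commuting isometries of $\mathcal D$ that translate $u$. They identify $\mathcal D$ isometrically with $\mathbb R^n\times\{u=0\}$. The other three manifolds factor in the same way.

In these coordinates, $Q$ has no components between $N$ and its orthogonal complement. By (A.2), it is constant on $N$. So $L$ is a quadratic polynomial in $(u,u',v,v')$ plus a function of the remaining coordinates. The volume is a product measure and $e^L$ is integrable. Hence $(u,u',v,v')$ is a nondegenerate normal vector, independent of the remaining coordinates, with precision matrix $-Q|_N$.

Since $B$ commutes with $Q$, the independent vectors $(u,u')$ and $(v,v')$ have the same precision matrix. Center them, and apply the same linear canonical-correlation transformation to both. The first canonical pair of each then forms a matched Gaussian factor. This contradicts (ii), so $A=0$.

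**Step 6: the slopes.** Take $y\in\mathcal K$ where supply slopes up, and restrict the projections to $T_y\mathcal Y$. Let $e\in\ker\check\Pi$, which is the tangent space to the second splitting's demand curve. The projections commute, so $\Pi e\in\ker\check\Pi$. Also $\Pi e\in\ker dc$. The two slope conditions force $\Pi e=0$.

Both kernels have dimension $J$, so $\Pi=\check\Pi$ on $T_y\mathcal Y$. Both projections are parallel and $\mathcal Y$ is connected, so they agree on all of $T\mathcal Y$. The two splittings therefore have the same connected demand curves. ∎

### A.6. Proof of Corollary 2

Let $\alpha>0$ be the price coefficient and $s_0=1-\sum_js_j$. Logit inversion and the firms' first-order conditions give

$$\delta_j=\log(s_j/s_0)+\alpha p_j,\qquad C_j=p_j-\frac1{\alpha(1-s_j)}.$$

So $\delta-\alpha C$ is the gradient in $s$ of

$$\sum_{j=0}^Js_j\log s_j-\sum_{j=1}^J\log(1-s_j).$$

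This function has a positive definite Hessian on the open simplex, and its gradient diverges at the boundary. The gradient is therefore a diffeomorphism onto $\mathbb R^J$. Hence $(s,p)\mapsto(\delta,\log C)$ is a diffeomorphism onto $\mathbb R^{2J}$, and Assumptions 1 and 4 hold with $\omega=\log C$.

Demand slopes down because $D_p\sigma=-\alpha(\operatorname{diag}(s)-ss^\top)$. Supply slopes up because $dp_j=ds_j/[\alpha(1-s_j)^2]$ at fixed costs.

(a) By Mehler's formula, the variates are products of Hermite polynomials in the linear canonical coordinates. They are smooth and form a basis. The canonical correlations are the monomials $\prod_j\lambda_j^{n_j}\tau_j^{m_j}$, which are positive and square-summable. They are distinct exactly when the logarithms are linearly independent over $\mathbb Q$. This excludes a countable union of null sets of covariance matrices.

(b) In the normal coordinates, $g_Y$ and $g_W$ are constant and positive definite, so Assumption 5 holds. If $\lambda_j=\tau_l$, the corresponding canonical pairs form a matched factor.

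Conversely, suppose a matched factor exists. By the argument of Step 1 in Appendix A.5, the metric on $\mathcal D$ is a product in which $u$ is proportional to arc length. The gradient of $u$ is therefore parallel, and $u$ is affine in $\delta$ because the metric is constant. The same holds for $u'$, $v$ and $v'$. Each pair is independent of the remaining coordinates, so it is a linear canonical pair. Hence $\lambda_j=\tau_l$ for some $j$ and $l$.

(c) Here $\delta$ is independent of $\delta'$, and Proposition 1 applies. ∎
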